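# Optimal Certificates for Off-Policy Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In off-policy learning (OPL), one wants to certify from logged data that the learned policy improves upon the logging policy. Such certificates are usually read off a generalization bound. We determine when a certificate can be obtained by *any* method. For every context distribution, logging policy and policy class, the smallest improvement that the class must contain is determined, up to universal constants, by the minimum of a quadratic form. The importance weights may be unbounded. An optimal learner is an exponentially weighted average whose prior minimizes this form. Its analysis rests on a new PAC-Bayes oracle inequality, in which the variance term is an entropic transport problem between the posterior and itself. The same argument shows that the chi-square method is tight for every goodness-of-fit problem with bounded likelihood ratios. Two-sided generalization bounds can be polynomially suboptimal. For Lipschitz policies in dimension $d\ge5$, their width is at least of order $n^{-1/d}$, whereas the minimax regret is of order $n^{-1/(d-1)}$ and an available improvement of order $n^{-2/d}$ suffices for a certificate.

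## 1. Introduction

In an off-policy contextual bandit, a logging policy has recorded contexts, actions and costs, and we would like to replace it without experimenting online (Bottou et al., 2013). OPL proposes the replacement. Before deploying it, one also wants a *certificate*: a lower bound on the improvement that is computed from the log and holds with high probability (Thomas et al., 2015; Sakhi et al., 2023).

The usual route to both is a generalization bound for inverse propensity scoring (IPS) (Swaminathan & Joachims, 2015; London & Sandler, 2019). Aouali et al. (2023) argued for *two-sided* bounds, which yield a certificate and an oracle inequality together. They proved such a bound by PAC-Bayes methods without assuming bounded importance weights. Their work raises two questions. How much data is needed before an improvement can be certified? And what is the right variance term? The second question is left open in their Section 5.3: PAC-Bayes produces a term that is linear in the learned policy, although the variance of IPS is quadratic in it.

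We answer the first question for every policy class. Consider the advantage functions $A$ under which some policy in the class improves on the logging policy by $\epsilon$. Up to a universal constant factor in $\epsilon$, an improvement can be certified at level $\delta$ from $n$ records if and only if
$$\mathbb E_{A,A'\sim\rho}\big[e^{n\langle A,A'\rangle}\big]\ge 2/\delta$$
for every distribution $\rho$ on these functions. Here $A,A'$ are independent and the inner product is taken under the logging distribution. The proof goes through the second question. The quadratic variance term is unattainable in general, but we identify an intermediate term that is always attainable and is small enough to give optimal certificates.

Section 2 defines the problem and Section 3 describes the learner. Section 4 states the oracle inequality and the main result, which we discuss in Section 5. Section 6 compares generalization bounds, regret and certificates on Lipschitz policies. Related work is reviewed in Appendix A, and the proofs are in Appendices B to D.

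## 2. Background

Contexts $x\sim\nu$ lie in a standard Borel space $\mathcal X$, and the action set $\mathcal A$ is finite. The log consists of $n$ i.i.d. records $(x_i,a_i,c_i)$ with $a_i\sim\pi_0(\cdot|x_i)$. The cost $c_i\in[-1,0]$ has conditional mean $c(x_i,a_i)$. The logging policy $\pi_0$ is known and positive, with no lower bound assumed. A policy $\pi$ has risk $R(\pi)=\mathbb E_{x\sim\nu,a\sim\pi}[c(x,a)]$ and importance weight $w_\pi(x,a)=\pi(a|x)/\pi_0(a|x)$.

Let $\mu$ be the law of $(x_i,a_i)$. We write $\mu(f)=\int f\,d\mu$ and $\langle f,g\rangle=\mu(fg)$. The *advantage function* of $c$ is
$$A(x,a)=\sum_{a'}\pi_0(a'|x)c(x,a')-c(x,a)\in[-1,1].$$
The *gain* of $\pi$ over the logging policy is
$$G(\pi)=R(\pi_0)-R(\pi)=\langle A,w_\pi-1\rangle .\tag{1}$$

Fix $\delta\in(0,1/8]$ throughout. A *certified learner* is a possibly randomized map from the log to a policy $\hat\pi$ and a number $\ell$ such that
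$$\Pr\big(G(\hat\pi)\ge \ell\big)\ge1-\delta\quad\text{for every cost distribution.}\tag{2}$$
It *succeeds* if $\ell>0$.

Two-sided bounds give certified learners. Let $\Pi$ be a policy class containing $\pi_0$, and suppose that with probability $1-\delta$,
$$|R(\pi)-\hat R_n(\pi)|\le g(\pi)\qquad\text{for all }\pi\in\Pi.$$
Let $\hat\pi$ minimize $\hat R_n+g$ and put $\ell=\hat R_n(\pi_0)-g(\pi_0)-\hat R_n(\hat\pi)-g(\hat\pi)$. On the same event,
$$G(\hat\pi)\ge\ell\ge G(\pi)-2g(\pi)-2g(\pi_0)\qquad\text{for all }\pi\in\Pi.$$
This learner succeeds once the available gain exceeds a multiple of the width of the bound.

To compare it with all other methods, we define the *certification threshold* $\epsilon_n^*(\Pi)$ of a class $\Pi$. It is the infimum of the $\epsilon>0$ for which some certified learner succeeds with probability at least $1-\delta$ whenever $\sup_{\pi\in\Pi}G(\pi)\ge\epsilon$. The learner may depend on $(\nu,\pi_0,\Pi,\epsilon)$, and its output need not belong to $\Pi$.

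## 3. Certified Exponential Weights

We first relabel the log. Keep the action $a_i$ with probability $-c_i$, and otherwise replace it with a fresh draw from $\pi_0(\cdot|x_i)$. Call the result $\tilde a_i$ and set $z_i=(x_i,\tilde a_i)$. Then
$$\Pr(\tilde a_i=a\mid x_i=x)=\pi_0(a|x)\big(1+A(x,a)\big).$$
Thus the $z_i$ are i.i.d. with density $1+A\le2$ with respect to $\mu$.

Let $(\pi_h)_{h\in\mathcal H}$ be a measurable family of policies, deterministic or not, with weights $w_h$. For a distribution $\mathbb Q$ on $\mathcal H$, write $\pi_{\mathbb Q}=\mathbb E_{h\sim\mathbb Q}[\pi_h]$. Given a prior $\mathbb P$ and $\lambda\in(0,1/5]$, define
$$\mathbb Q_i(dh)\propto\mathbb P(dh)\prod_{j<i}\big(1-\lambda+\lambda w_h(z_j)\big),\qquad L=\int\prod_{i=1}^n\big(1-\lambda+\lambda w_h(z_i)\big)\,\mathbb P(dh).\tag{3}$$
The learner returns
$$\hat\pi=\frac1n\sum_{i=1}^n\pi_{\mathbb Q_i},\qquad \ell=\frac{\log L-\log(1/\delta)}{\lambda n}.\tag{4}$$

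This is a mixture of betting strategies in the manner of Cover (1991), averaged over time as in Catoni (2004). A standard martingale argument shows that it satisfies (2). Our contribution is a lower bound on $\ell$, together with the choice of $\mathbb P$.

## 4. PAC-Bayes Analysis for Certified Learning

### 4.1 A Variance Term Based on Couplings

Let $k(h,h')=\langle w_h-1,w_{h'}-1\rangle$. Two natural variance terms are
$$V_0(\mathbb Q)=\mathbb E_{(h,h')\sim\mathbb Q\otimes\mathbb Q}[k(h,h')],\qquad V_\infty(\mathbb Q)=\mathbb E_{h\sim\mathbb Q}[k(h,h)].$$
For deterministic hypotheses,
$$1+V_0(\mathbb Q)=\mathbb E_x\sum_a\frac{\pi_{\mathbb Q}(a|x)^2}{\pi_0(a|x)},\qquad 1+V_\infty(\mathbb Q)=\mathbb E_x\sum_a\frac{\pi_{\mathbb Q}(a|x)}{\pi_0(a|x)}.$$
Aouali et al. (2023) obtain the second quantity and ask for the first. For $t>0$ and $V_\infty(\mathbb Q)<\infty$, we define
$$V_t(\mathbb Q)=\sup\Big\{\mathbb E[k(h,h')]-\frac1t I(h;h')\ :\ h\sim\mathbb Q,\ h'\sim\mathbb Q\Big\}.\tag{5}$$
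The supremum is over all couplings, and $I$ is mutual information. The independent coupling and the Cauchy–Schwarz inequality give $V_0\le V_t\le V_\infty$.

For any distribution $\rho$ on $\mathcal H$, a coupling in (5) has divergence $I(h;h')+2D_{\rm KL}(\mathbb Q\|\rho)$ from $\rho\otimes\rho$. The Donsker–Varadhan inequality therefore yields
$$tV_t(\mathbb Q)\le\log\mathbb E_{\rho\otimes\rho}\big[e^{tk}\big]+2D_{\rm KL}(\mathbb Q\|\rho).\tag{6}$$

**Theorem 4.1.** *For every prior $\mathbb P$ and $\lambda\in(0,1/5]$, the learner (4) is certified. Let $t=50\lambda^2n$. For every cost distribution, with probability at least $1-\delta$, all $\mathbb Q$ with $V_\infty(\mathbb Q)<\infty$ satisfy*
$$\ell\ \ge\ G(\pi_{\mathbb Q})-\frac{D_{\rm KL}(\mathbb Q\|\mathbb P)+2\log(1/\delta)+1/2}{\lambda n}-50\lambda\,V_t(\mathbb Q).$$

By (2), the last two terms also bound $R(\hat\pi)-R(\pi_{\mathbb Q})$ with probability at least $1-2\delta$.

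### 4.2 Main Result

The *energy* of a set $\mathcal S$ of functions is
$$\mathcal E_t(\mathcal S)=\inf_\rho\ \mathbb E_{(A,A')\sim\rho\otimes\rho}\big[e^{t\langle A,A'\rangle}\big].\tag{7}$$
The infimum is over finitely supported distributions on $\mathcal S$, and $\mathcal E_t(\emptyset)=\infty$. The kernel is positive semidefinite, so for finite $\mathcal S$ this is a convex quadratic program.

For a policy class $\Pi$, let $\mathcal S_\epsilon$ be the set of advantage functions $A$ with $\sup_{\pi\in\Pi}\langle A,w_\pi-1\rangle\ge\epsilon$. Define the *critical radius*
$$\epsilon_n(\Pi)=\inf\{\epsilon>0:\ \mathcal E_n(\mathcal S_\epsilon)\ge2/\delta\}.$$

**Theorem 4.2.** *For every $\nu$, $\pi_0$, $\Pi$, $n\ge1$ and $\delta\in(0,1/8]$,*
$$\tfrac14\,\epsilon_n(\Pi)\ \le\ \epsilon_n^*(\Pi)\ \le\ 22\,\epsilon_n(\Pi).\tag{8}$$
*More generally, let $\mathcal S$ be any nonempty set of advantage functions.*

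*(a) Suppose that $\mathcal E_{n/450}(\mathcal S)\ge2/\delta$. Run the learner (4) with $\lambda=1/150$, the hypotheses $\pi_A=\pi_0(1+A)$ for $A\in\mathcal S$, and a prior that is a sufficiently accurate minimizer of (7) at $t=n/450$. If the true advantage function is $bA$ with $A\in\mathcal S$ and $b\ge1$, then with probability at least $1-\delta$,*
$$\ell>450\,(b-1)\,\frac{\log(1/\delta)}{n}\ge0 .$$

*(b) Suppose that $\mathcal E_{16n}(\mathcal S)<2/\delta$ and that $|A|\le1/2$ for all $A\in\mathcal S$. Then every certified learner succeeds with probability less than $1/2$ under some cost distribution whose advantage function lies in $\mathcal S$.*

No convexity, symmetry or entropy condition is placed on $\Pi$ or $\mathcal S$. Parts (a) and (b) thus also cover sparse, low-rank and neural models of the advantage function. The prior in (a) depends on $\nu$, but the validity of the certificate does not rely on knowing $\nu$.

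### 4.3 Consequences

The *certified regret* of a class is the infimum of the $g$ for which some certified learner satisfies $\ell\ge\sup_\pi G(\pi)-g$ with probability at least $1-\delta$, under every cost distribution. Theorem 4.2 determines it for conservative updates of the logging policy.

**Corollary 4.3.** *Let $\epsilon_n=\epsilon_n(\Pi)>0$ and $0<\kappa\le\min\{1,\,19\log(1/\delta)/(n\epsilon_n)\}$. The certified regret of the class $\{(1-\kappa)\pi_0+\kappa\pi:\pi\in\Pi\}$ lies between $\kappa\epsilon_n/4$ and $23\kappa\epsilon_n$.*

The proof of Theorem 4.2 also applies outside bandits.

**Corollary 4.4.** *Let $\mu$ be a distribution on a standard Borel space. Let $\mathcal S$ be any nonempty set of measurable functions with $|A|\le1$ and $\mu(A)=0$. Consider testing $\mu$ against $\{(1+A)\mu:A\in\mathcal S\}$ from $n$ i.i.d. observations, with both error probabilities at most $\delta$. This is possible if $\mathcal E_{n/450}(\mathcal S)\ge2/\delta$, and impossible if $\mathcal E_{4n}(\mathcal S)<2/\delta$.*

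The impossibility statement is the classical chi-square method (Ingster & Suslina, 2003). The converse says that this method, optimized over the prior, gives the sample complexity of every such problem up to a universal constant.

## 5. Discussion

### 5.1 Interpretation and Comparison to Related Work

**Evaluating the energy.** Suppose that $\|w_\pi-1\|^2\le V$ on $\Pi$, and let $\rho$ be supported on $\mathcal S_\epsilon$.

If $\Pi$ is finite, group the functions $A$ by their best policy. The mean of each group has squared norm at least $\epsilon^2/V$, and two independent draws fall in the same group with probability at least $1/|\Pi|$. Jensen's inequality gives $\mathcal E_n(\mathcal S_\epsilon)\ge e^{n\epsilon^2/V}/|\Pi|$. We recover the familiar rate
$$\epsilon_n\le\sqrt{V\log(2|\Pi|/\delta)/n}.$$

The energy also detects structure that a union bound misses. Every moment $\mathbb E\langle A,A'\rangle^j=\|\mathbb E A^{\otimes j}\|^2$ is nonnegative. Hence, for any orthogonal projection $T$ of rank at most $N$,
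$$\mathbb E\,e^{n\langle A,A'\rangle}\ge\frac{n^2}{2}\|\mathbb E A^{\otimes2}\|^2\ge\frac{n^2}{2N}\big(\mathbb E\|TA\|^2\big)^2.\tag{9}$$
If the functions $w_\pi-1$ span a space of dimension $N$, then $\epsilon_n\le(N/\delta)^{1/4}\sqrt{2V/n}$. Uniform convergence over such a class gives $\sqrt{NV/n}$ in general.

**The quadratic variance term is unattainable.** Take one context and $2N$ actions $(j,a)\in[N]\times\{\pm1\}$, with uniform logging and the uniform prior on actions. For $\sigma\in\{\pm1\}^N$, let $c(j,a)=-(1+a\sigma_j)/2$, and let $\mathbb Q_\sigma$ be uniform on the actions $(j,\sigma_j)$. Then
$$G(\pi_{\mathbb Q_\sigma})=\tfrac12,\qquad D_{\rm KL}(\mathbb Q_\sigma\|\mathbb P)=\log2,\qquad V_0(\mathbb Q_\sigma)=1.$$
For uniform $\sigma$,
$$\mathbb E\,e^{n\langle A,A'\rangle}=\cosh\big(\tfrac{n}{4N}\big)^N\le e^{n^2/(32N)}.\tag{10}$$
When $N\ge n^2$, Theorem 4.2 gives $\epsilon_n^*\ge1/8$ for the class $\{\pi_{\mathbb Q_\sigma}\}$. Theorem 4.1 with $V_0$ in place of $V_t$ would give $\epsilon_n^*=O(\sqrt{\log(1/\delta)/n})$. So no certified learner satisfies that inequality for all priors, and no estimator has a two-sided bound of the corresponding width.

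**The linear variance term can be wasteful.** Take $N\le n$ equally likely contexts, two actions, uniform logging and the uniform prior on deterministic rules. Let $\mathbb Q$ choose a preferred action with probability $(1+b)/2$, independently across contexts, where $b^2N\ge\log(1/\delta)$. Then $D_{\rm KL}(\mathbb Q\|\mathbb P)$ is of order $b^2N$ and $V_\infty=1$. A bound based on $V_\infty$ gives regret of order $b\sqrt{N/n}$.

By (6) with $\rho=\mathbb Q$ and Hoeffding's lemma, $V_t\le b^2+t/(2N)$. Choosing $\lambda$ so that $t=bN$ in Theorem 4.1 gives regret $O(b^{3/2}\sqrt{N/n})$. The PAC-Bayes guarantees of Aouali et al. (2023), Gabbianelli et al. (2024) and Sakhi et al. (2024) all have variance terms linear in $\pi_{\mathbb Q}$, and so do not capture this effect.

### 5.2 Technical Challenges

The standard analysis of (3) applies the Donsker–Varadhan inequality with a fixed $\mathbb Q$. This charges every hypothesis for its own variance and leads to $V_\infty$. However, among many hypotheses some fit the noise, and what they earn offsets most of that charge. To use this, we need a data-dependent posterior whose average is exactly $\mathbb Q$, and we must compute its information cost without losing even a constant factor.

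The second difficulty is that large energy only says that a likelihood ratio has a large *mean*. That mean may come from a rare event, which is why second-moment calculations often need truncation. Theorem 4.2 requires the likelihood ratio to be large with high probability, under every alternative.

### 5.3 Sketch of Proof for Theorem 4.2

We draw $h\sim\mathbb Q$ and simulate observations from a density that is tilted towards $w_h$. We then correct them one at a time by rejection, so that their unconditional law is a prescribed law for the real data. The corrections depend on the posterior mean of $w_h$, rather than on $w_h$ itself. Their total cost is at most the divergence between the simulated mixture and $\mu^{\otimes 2n}$, plus a constant. Drawing a second hypothesis from the posterior bounds this divergence by $tV_t(\mathbb Q)$. This proves Theorem 4.1.

Next, let $\rho$ minimize the energy $\mathcal E=\mathcal E_t(\mathcal S)$. First-order optimality gives $\mathbb E_{A'\sim\rho}\,e^{t\langle A,A'\rangle}\ge\mathcal E$ for every $A\in\mathcal S$. We apply Theorem 4.1 with $\mathbb Q\propto e^{t\langle A,\cdot\rangle}\rho$ and $\lambda n=3t$. The gain contributes at least $3D_{\rm KL}(\mathbb Q\|\rho)+3\log\mathcal E$. By (6), the complexity and variance terms cost at most $3D_{\rm KL}(\mathbb Q\|\rho)+\log\mathcal E$. The divergences cancel, and $2\log\mathcal E$ remains.

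## 6. Lipschitz Policies

Let $\mathcal X=[0,1]^d$ and $\mathcal A=\{\pm1\}$, with uniform logging. Let $\Pi$ consist of the policies $\pi_u(a|x)=(1+au(x))/2$ such that
$$|u|\le\tfrac18,\qquad |u(x)-u(x')|\le\tfrac18\|x-x'\|_\infty.$$
The *regret* of $\hat\pi$ is $R(\hat\pi)-\inf_{\pi\in\Pi}R(\pi)$.

**Theorem 6.1.** *Let $d\ge3$. The constants below depend only on $d$, and in (c) also on $\delta$.*

*(a) For some $\nu$, every estimator has $\sup_{\pi\in\Pi}|\hat R_n(\pi)-R(\pi)|=\Omega(n^{-1/d})$ with probability at least $1/2$ under some cost function. Moreover, every learner with values in $\Pi$ has worst-case expected regret $\Omega(n^{-1/d})$.*

*(b) Over all learners, the minimax expected regret, in the worst case over $\nu$ and the costs, is $\Theta(n^{-1/(d-1)})$.*

*(c) If $d\ge5$, then $\sup_\nu\epsilon_n^*(\Pi)=\Theta(n^{-2/d})$.*

Thus minimizing a generalization bound over $\Pi$ is polynomially suboptimal even for ordinary regret. The learner in (b) is a weighted sum of majority votes on dyadic cells. On small cells it moves much further from $\pi_0$ than any policy in $\Pi$. Each vote is only slightly better than chance, but its larger amplitude compensates for this.

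## 7. Conclusion

We characterized, up to universal constants, when logged data suffices to certify an improvement, and we identified a learner and a prior that attain this threshold. The main tool is a PAC-Bayes inequality whose variance term lies between the known linear term and the unattainable quadratic one.

Some limitations remain. Near the threshold, the certified gain is small. The optimal prior depends on $\nu$ and may be expensive to compute. We have not optimized the constants or run experiments. Finally, our optimality results for regret are limited to Corollary 4.3 and Theorem 6.1. We do not characterize the minimax regret of unrestricted learners for an arbitrary class of stochastic policies.

## Organization of the Supplementary Material

- **Appendix A** reviews related work and the origins of the tools we use.
- **Appendix B** proves Theorem 4.1.
- **Appendix C** proves Theorem 4.2 and its corollaries.
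- **Appendix D** proves Theorem 6.1.

## A. Related Work

### A.1 Off-Policy Learning

Thomas et al. (2015) certify a candidate policy on held-out data. Sakhi et al. (2023) and Aouali et al. (2023) obtain certificates by optimizing PAC-Bayes bounds, and Gabbianelli et al. (2024) and Sakhi et al. (2024) sharpen the estimators involved. Ryu et al. (2025) obtain variance-adaptive guarantees for finite classes by betting, following Waudby-Smith et al. (2024). Our factors $1-\lambda+\lambda w_h$ are bets of the same kind.

Matching lower bounds for regret are known for worst-case families, such as classes of a given Natarajan dimension (Jin et al., 2022). Chen et al. (2024) characterize decision making with convex model classes up to polynomial factors. Theorem 4.2 concerns certification rather than regret, and holds for each individual class up to constants. Kong et al. (2020) showed that the optimal value of certain linear bandits can be estimated before a good policy can be learned. The gap in (9) is a phenomenon of the same type.

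### A.2 Testing and Capacity

It is classical that testing can be easier than estimation (Ingster & Suslina, 2003; Paninski, 2008). The exponent in Theorem 6.1(c) is the one associated with testing in Wasserstein distance, a problem studied by Do Ba et al. (2011). Ingster and Suslina minimize the chi-square divergence over priors and prove matching upper bounds for many specific alternatives. Polyanskiy and Wu (2019) show that the two-point chi-square bound is tight for a linear functional over a convex model. Grünwald et al. (2024) describe optimal betting strategies through priors that minimize a divergence between $n$-sample mixtures. We are not aware of an earlier converse to the chi-square method for arbitrary bounded alternatives.

The minimizer of (7) is an equilibrium measure in the sense of potential theory. Lyons (1992) and Benjamini et al. (1995) proved that energy minimization makes the second-moment method sharp for percolation on trees and for Markov chains. The quantity (5) is a form of the entropic self-transport studied by Feydy et al. (2019). Step 2 below is modeled on the innovations process of filtering (Kailath, 1968). Step 5 uses posterior resampling, as do Mossel et al. (2022).

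## B. Proofs for the PAC-Bayes Inequality

### B.1 A Lower Bound on the Mixture

**Lemma B.1.** *Let $\mu$ be a distribution on a standard Borel space, and let $(w_h)$ be a jointly measurable family of densities with respect to $\mu$. Let $z_1,\dots,z_n$ be i.i.d. with density $p\le2$. Define $L$ by (3), with $\lambda\in(0,1/5]$, and put $t=50\lambda^2n$. For every $\mathbb Q$ with $V_\infty(\mathbb Q)<\infty$,*
$$-\log\mathbb E[1/L]\ \ge\ \lambda n\,\mathbb E_{h\sim\mathbb Q}\langle p-1,w_h-1\rangle-D_{\rm KL}(\mathbb Q\|\mathbb P)-tV_t(\mathbb Q)-\tfrac12 .$$

*Proof.* We may assume that $D_{\rm KL}(\mathbb Q\|\mathbb P)<\infty$. Put $\tau=1/5$ and $u_h=5\lambda(w_h-1)$. Then $1+u_h$ is a density, and the factors in $L$ are $1+\tau u_h(z_i)\ge1-\tau$. All densities below are with respect to $\mu$.

**Step 1: tilting the data.** Let $S$ be the law on $z_{1:n}$ proportional to $L^{-1}p^{\otimes n}$, and let $s_i$ be the conditional density of $z_i$ given $z_{<i}$ under $S$. By the definition of $S$ and the chain rule,
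$$-\log\mathbb E[1/L]=\mathbb E_S[\log L]+\sum_{i=1}^n\mathbb E_S\big[D_{\rm KL}(s_i\|p)\big].\tag{11}$$

Let $L_{-i}$ denote the integral $L$ with its $i$-th factor omitted. Then $L\ge(1-\tau)L_{-i}$. Since $p\le2$, we have $\mu(pu_h)=\mu(p(1+u_h))-1\le1$. Jensen's inequality therefore gives
$$\mathbb E_{z_i\sim p}[1/L]\ge\frac1{(1+\tau)L_{-i}}.$$
With expectations under $p^{\otimes n}$, it follows that
$$s_i(z)=p(z)\,\frac{\mathbb E[1/L\mid z_{<i},z_i=z]}{\mathbb E[1/L\mid z_{<i}]}\le2\cdot\frac{1+\tau}{1-\tau}=3 .$$

**Step 2: coupling $\mathbb Q$ with $S$.** Draw $h\sim\mathbb Q$. Given $h$, draw $y_1,\dots,y_{2n}$ i.i.d. with density $1+u_h$. We construct $z_1,\dots,z_n$ recursively. Given $z_{<i}$, define the functions
$$m_i=\mathbb E[u_h\mid z_{<i}],\qquad r_i=\frac{s_i}{1+\tau m_i},\qquad\omega_i=\frac{r_i}{\mu(r_i)}.$$
Since $m_i\ge-1$, we have $r_i\le15/4$ and $\mu(r_i)\le5/4$. Since $1+m_i$ is a density and $s_i\le 3$, we have $\mu(s_im_i)\le2$. Jensen's inequality under $s_i$ then gives $\mu(r_i)\ge5/7$. Hence
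$$\tau r_i\le\tfrac34,\qquad0\le\omega_i\le\tfrac{21}4.$$

Set $z_i=y_i$ with probability $\tau r_i(y_i)$, and otherwise draw $z_i$ from $\omega_i$. Given $(h,z_{<i})$, the density of $z_i$ is
$$f_i=\tau r_i(1+u_h)+\omega_i\big(1-\tau\mu(r_i(1+u_h))\big).$$
Using $\mu(r_i(1+\tau m_i))=1$, this becomes
$$f_i=r_i\,(1+\tau u_h-\tau\beta_i),\qquad\beta_i=\mu\big(\omega_i(u_h-m_i)\big).$$
We have $\mathbb E[\beta_i\mid z_{<i}]=0$, so $\mathbb E[f_i\mid z_{<i}]=s_i$. Thus $z_{1:n}$ has law $S$. In the rest of the proof, expectations refer to this construction, except in the expression $\mathbb E[1/L]$.

**Step 3: changing measure.** The posterior of $h$ given $z_{1:n}$ has density $\frac{d\mathbb Q}{d\mathbb P}(h)\prod_i (f_i/s_i)(z_i)$ with respect to $\mathbb P$. Restrict the integral $L$ to the set where this density is positive, rewrite it under the posterior, and apply Jensen's inequality. This gives
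$$\mathbb E_S[\log L]\ge-D_{\rm KL}(\mathbb Q\|\mathbb P)+\sum_i\mathbb E\log\frac{(1+\tau u_h)s_i}{f_i}(z_i).$$
The logarithm in the sum equals
$$\log(1+\tau m_i)-\log\Big(1-\frac{\tau\beta_i}{1+\tau u_h}\Big).$$
For the second term, use $\log(1+x)\le x$ and integrate against $f_i$:
$$\mathbb E\log\Big(1-\frac{\tau\beta_i}{1+\tau u_h(z_i)}\Big)\le\mathbb E\Big[-\tau\beta_i\,\mu(r_i)+\tau^2\beta_i^2\,\mu\Big(\frac{r_i}{1+\tau u_h}\Big)\Big]\le\frac{\mathbb E[\beta_i^2]}{16}.\tag{12}$$
The linear term vanishes because $r_i$ depends only on $z_{<i}$.

For the first term, the Donsker–Varadhan inequality and $-\log x\ge1-x$ give
$$\mu\big(s_i\log(1+\tau m_i)\big)+D_{\rm KL}(s_i\|p)\ge-\log\mu\Big(\frac p{1+\tau m_i}\Big)\ge\tau\mu(pm_i)-\mu\Big(\frac{p\,\tau^2m_i^2}{1+\tau m_i}\Big).$$
Let $\phi(x)=(1+x)\log(1+x)-x$. For $x\ge-1$, one has $\phi(x)\ge x^2/(2+2x/3)$ (Tsybakov, 2009, proof of Lemma 2.5). As $\tau\le1/3$, this implies
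$$\frac{\tau^2x^2}{1+\tau x}\le\frac{2\tau}3\phi(x).$$
Now use $p\le2$ and $\mathbb E[m_i]=\mathbb E_{\mathbb Q}[u_h]$. Combining these bounds with (11) and (12),
$$-\log\mathbb E[1/L]\ge\tau n\,\mathbb E_{\mathbb Q}[\mu(pu_h)]-D_{\rm KL}(\mathbb Q\|\mathbb P)-\frac4{15}\sum_i\mathbb E\,\mu(\phi(m_i))-\frac1{16}\sum_i\mathbb E[\beta_i^2].\tag{13}$$
The first term on the right is the first term in the lemma.

**Step 4: bounding the two sums.** Let $\mathsf D$ be the Kullback–Leibler divergence of the law of $y_{1:2n}$ from $\mu^{\otimes2n}$. By convexity, $\mathsf D\le2n\,\mathbb E_{\mathbb Q}\|u_h\|^2<\infty$. By the chain rule,
$$\mathsf D=\sum_{j=0}^{2n-1}d_j,\qquad d_j=\mathbb E\,\mu\big(\phi(\mathbb E[u_h\mid y_{1:j}])\big)\ge0.$$
The sequence $z_{<i}$ is a function of $y_{<i}$ and independent randomness. Convexity of $\phi$ thus gives $\mathbb E\,\mu(\phi(m_i))\le d_{i-1}$.

To bound $\beta_i$, let $X=\mu(\omega_iu_h)$, let $\mathcal F$ be generated by $(z_{<i},y_{n+1:2n})$, and let $m'=\mathbb E[u_h\mid\mathcal F]$. Since $\beta_i=X-\mathbb E[X\mid z_{<i}]$,
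$$\mathbb E[\beta_i^2]\le\mathbb E[X^2]=\mathbb E\big[(X-\mathbb E[X\mid\mathcal F])^2\big]+\mathbb E\big[\mu(\omega_im')^2\big].$$
Given $(h,z_{<i})$, the $\mathcal F$-measurable statistic $\frac1n\sum_{j=1}^n\omega_i(y_{n+j})-1$ has mean $X$ and variance at most $(21/4)^2/(4n)\le7/n$. The first term is therefore at most $7/n$.

For the second term, Pinsker's inequality gives
$$\mu(\omega_im')^2\le\tfrac12\big(\tfrac{21}4\big)^2\mu(\phi(m'))\le14\,\mu(\phi(m')).$$
The variables generating $\mathcal F$ are functions of $n+i-1$ of the exchangeable observations $y_j$ and of independent randomness. Hence $\mathbb E\,\mu(\phi(m'))\le d_{n+i-1}$. The two sums in (13) therefore cost at most
$$\frac4{15}\sum_{j=0}^{n-1}d_j+\frac{14}{16}\sum_{j=n}^{2n-1}d_j+\frac7{16}\le\mathsf D+\frac12.$$

**Step 5: resampling the hypothesis.** It remains to show that $\mathsf D\le tV_t(\mathbb Q)$. Let $\Lambda_h=\prod_{j\le2n}(1+u_h(y_j))$ and $\Lambda=\mathbb E_{h\sim\mathbb Q}[\Lambda_h]$, so that $\mathsf D=\mathbb E\log\Lambda$.

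Draw $h'$ from the posterior given $y_{1:2n}$, conditionally independently of $h$. Both $h$ and $h'$ have law $\mathbb Q$. With respect to $\mathbb Q\otimes\mathbb Q\otimes\mu^{\otimes2n}$, the triple $(h,h',y)$ has density $\Lambda_h\Lambda_{h'}/\Lambda$. Compare it with the density
$$\frac{\Lambda_h\Lambda_{h'}}{(1+\langle u_h,u_{h'}\rangle)^{2n}},$$
set to $1$ where the denominator vanishes. Under this second density, $(h,h')$ has law $\mathbb Q\otimes\mathbb Q$. The divergence between the two laws is at least the divergence between their $(h,h')$-marginals, so
$$I(h;h')\le2n\,\mathbb E\log\big(1+\langle u_h,u_{h'}\rangle\big)-\mathsf D\le t\,\mathbb E[k(h,h')]-\mathsf D.$$
By (5), $\mathsf D\le tV_t(\mathbb Q)$. ∎

### B.2 Proof of Theorem 4.1

The mixture in (3) telescopes:
$$L=\prod_{i=1}^n\big(1-\lambda+\lambda w_{\pi_{\mathbb Q_i}}(z_i)\big).$$
By (1), the $i$-th factor has conditional mean $1+\lambda G(\pi_{\mathbb Q_i})\le e^{\lambda G(\pi_{\mathbb Q_i})}$ given $z_{<i}$. Hence $\mathbb E[Le^{-\lambda nG(\hat\pi)}]\le1$, and Markov's inequality gives (2).

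Markov's inequality also gives, with probability at least $1-\delta$,
$$\log L\ge-\log\mathbb E[1/L]-\log(1/\delta).\tag{14}$$
This event does not depend on $\mathbb Q$. Apply Lemma B.1 with $p=1+A$, and use (1) and (4). ∎

## C. Proofs for the Main Result

The two lemmas below are stated in the setting of Corollary 4.4, which includes sets of advantage functions.

### C.1 Large Energy Is Sufficient

**Lemma C.1.** *Let $t=n/450$ and $\lambda=1/150$, and suppose that $\mathcal E_t(\mathcal S)\ge2/\delta$. Form $L$ from the densities $1+A'$, $A'\in\mathcal S$, with a prior $\rho$ whose energy is sufficiently close to $\mathcal E_t(\mathcal S)$. If the data has density $p=1+bA\le2$ with $A\in\mathcal S$ and $b\ge1$, then with probability at least $1-\delta$,*
$$\log L>(3b-2)\log(1/\delta).$$

*Proof.* Write $\mathcal E=\mathcal E_t(\mathcal S)$, let $\mathcal E(\rho)$ be the expectation in (7), and let $U(A)=\mathbb E_{A'\sim\rho}\,e^{t\langle A,A'\rangle}$. Take $\eta\in(0,1/2]$ and $\rho$ with $\mathcal E(\rho)\le\mathcal E+\eta^2$.

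For $A\in\mathcal S$, mix $\rho$ with the point mass at $A$, with weights $1-\eta$ and $\eta$. The mixture has energy at least $\mathcal E$, so
$$\mathcal E\le(1-\eta)^2(\mathcal E+\eta^2)+2\eta(1-\eta)U(A)+\eta^2e^t.$$
It follows that $U(A)\ge\mathcal E-\eta(1+e^t)$. For small enough $\eta$, we therefore have
$$\log\mathcal E(\rho)\le\log\mathcal E+\tfrac15,\qquad\log U(A)\ge\log\mathcal E-\tfrac15\quad\text{for all }A\in\mathcal S.$$

Let $\mathbb Q(A')=\rho(A')e^{t\langle A,A'\rangle}/U(A)$ and $K=D_{\rm KL}(\mathbb Q\|\rho)$. Then
$$t\,\mathbb E_{A'\sim\mathbb Q}\langle A,A'\rangle=K+\log U(A).$$
Our parameters satisfy $\lambda n=3t$ and $50\lambda^2n=t$. Lemma B.1 and (6) give
$$\begin{aligned}-\log\mathbb E[1/L]&\ge3b\big(K+\log U(A)\big)-K-\big(\log\mathcal E(\rho)+2K\big)-\tfrac12\\&\ge3(b-1)\big(\log\mathcal E-\tfrac15\big)+2\log\mathcal E-\tfrac{13}{10}\\&>(3b-1)\log(1/\delta).\end{aligned}$$
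The last line uses $\mathcal E\ge2/\delta$ and $2\log2>13/10$. Conclude with (14). ∎

### C.2 Large Energy Is Necessary

**Lemma C.2.** *Suppose that a test on $n$ observations rejects with probability at most $\delta$ under $\mu$, and with probability at least $1/2$ under each $(1+A)\mu$, $A\in\mathcal S$. Then $\mathcal E_{4n}(\mathcal S)\ge2/\delta$.*

*Proof.* For any $\rho$, let $\Lambda=\mathbb E_{A\sim\rho}\prod_i(1+A(z_i))$. By the Cauchy–Schwarz inequality,
$$\tfrac14\le\delta\,\mathbb E_{\mu^{\otimes n}}[\Lambda^2]=\delta\,\mathbb E\big[(1+\langle A,A'\rangle)^n\big]\le\delta\,\mathbb E\,e^{n\langle A,A'\rangle}.$$
Jensen's inequality and $\delta\le1/8$ give $\mathbb E\,e^{4n\langle A,A'\rangle}\ge(4\delta)^{-4}\ge2/\delta$. ∎

### C.3 Proof of Theorem 4.2

**Part (a).** Each $\pi_A=\pi_0(1+A)$ is a policy with weight $1+A$. The relabeled data has density $1+bA\le2$. Lemma C.1 and (4) give $\ell>3(b-1)\log(1/\delta)/(\lambda n)$, as claimed.

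**Part (b).** Write a binary cost as $c=-(1+s)/2$ with $s\in\{\pm1\}$. Under the null hypothesis, let $s$ be a uniform sign independent of $(x,a)$. Every policy then has zero gain, so a certified learner succeeds with probability at most $\delta$.

For $A\in\mathcal S$, let $(x,a,s)$ have density $1+2sA(x,a)$ with respect to the null. This is a valid cost distribution with advantage function $A$. The functions $2sA$ are bounded by $1$ and have inner products $4\langle A,A'\rangle$. If the learner succeeded with probability at least $1/2$ under all these distributions, Lemma C.2 would give $\mathcal E_{16n}(\mathcal S)\ge2/\delta$.

**Inequality (8).** For $b\ge1$, dividing a cost function by $b$ shows that $b^{-1}\mathcal S_{b\epsilon}\subseteq\mathcal S_\epsilon$. Hence
$$\mathcal E_{t/b^2}(\mathcal S_{b\epsilon})=\mathcal E_t(b^{-1}\mathcal S_{b\epsilon})\ge\mathcal E_t(\mathcal S_\epsilon).$$
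Also, $\mathcal E_t(\mathcal S_\epsilon)$ is nondecreasing in $\epsilon$.

If $\epsilon>22\epsilon_n$, taking $b=\sqrt{450}<22$ gives $\mathcal E_{n/450}(\mathcal S_\epsilon)\ge2/\delta$. Then $\epsilon_n^*\le\epsilon$, by (a) if $\mathcal S_\epsilon$ is nonempty and trivially otherwise.

If $0<\epsilon<\epsilon_n/4$, let $\mathcal S=\frac14\mathcal S_{4\epsilon}\subseteq\mathcal S_\epsilon$. Its elements are bounded by $1/4$, and
$$\mathcal E_{16n}(\mathcal S)=\mathcal E_n(\mathcal S_{4\epsilon})<2/\delta.$$
Part (b) gives $\epsilon_n^*\ge\epsilon$. ∎

### C.4 Proofs of the Corollaries

*Corollary 4.3.* Let $G^*=\sup_{\pi\in\Pi}G(\pi)$. The best gain in the mixed class is $\kappa G^*$.

Apply Theorem 4.2(a) to $\mathcal S_\epsilon$ with $\epsilon=23\epsilon_n$. Return $(\pi_0,0)$ instead whenever $\ell\le0$ or $\mathcal S_\epsilon$ is empty. This learner is still certified. If $G^*<\epsilon$, its certificate is at least $0\ge\kappa(G^*-\epsilon)$. Otherwise take $b=G^*/\epsilon$. With probability at least $1-\delta$,
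$$\ell\ge\frac{450\log(1/\delta)}{n\epsilon}(G^*-\epsilon)\ge\kappa(G^*-\epsilon).$$
Conversely, a learner with certified regret $g$ succeeds with probability at least $1-\delta$ whenever $G^*>g/\kappa$. Thus $g\ge\kappa\epsilon_n^*\ge\kappa\epsilon_n/4$. ∎

*Corollary 4.4.* Reject when $L>1/\delta$. Under $\mu$ we have $\mathbb E[L]=1$, so the level is at most $\delta$. Lemma C.1 with $b=1$ gives the power, and Lemma C.2 gives the converse. ∎

## D. Proofs for Lipschitz Policies

Let $\theta(x)=c(x,-1)-c(x,1)$. Then $A(x,a)=a\theta(x)/2$ and $G(\pi_u)=\frac12\mathbb E_\nu[u\theta]$.

Partition $[0,1]^d$ into $2^{jd}$ dyadic cells at each level $j$, and put $\alpha_j=2^{-j}/8$. For $\pi_u\in\Pi$, evaluate $u$ at the centers of the cells and take differences between successive levels. For any $J\ge0$, this gives
$$u=\sum_{j=0}^Ju_j+v,\qquad|u_j|\le\alpha_j,\qquad|v|\le\alpha_J,\tag{15}$$
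where $u_j$ is constant on the cells of level $j$.

### D.1 Upper Bound in Theorem 6.1(b)

From record $i$, draw a sign $y_i$ with mean $-a_i(2c_i+1)$, so that $\mathbb E[y_i\mid x_i]=\theta(x_i)$. Let $J$ be the largest integer with $2^{J(d-1)}\le n$, and set
$$\gamma_j=3\alpha_j+\tfrac1{64}\big(2^{-j/4}+2^{-(J-j)/2}\big),\qquad 0\le j\le J.$$
These weights sum to at most $1$. Let $C_j(x)$ be the cell of level $j$ containing $x$, and let $\operatorname{sign}(0)=0$. The learner returns $\pi_{\hat u}$, where
$$\hat u(x)=\sum_{j=0}^J\gamma_j\operatorname{sign}\Big(\sum_{i:\,x_i\in C_j(x)}y_i\Big).$$

Consider a cell $C$ of mass $q>0$, and assume by symmetry that $\Delta=\mathbb E[\theta(x)\mid x\in C]\ge0$. Let $f(\Delta)$ be the expected value of its vote, and let $M=\min\{nq,\sqrt{nq}\}$. We claim that
$$f(\Delta)\ge\tfrac13\min\{1,M\Delta\}.\tag{16}$$

Given $2l+1$ or $2l+2$ observations in the cell, the expected vote has derivative in $\Delta$ equal to a positive multiple of $(1-\Delta^2)^l$. Thus $f$ is increasing and concave on $[0,1]$, with $f(0)=0$.

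The vote is the likelihood ratio test between $\Delta$ and $-\Delta$ based on the variables $y_i\mathbb 1\{x_i\in C\}$. So $f(\Delta)$ is the total variation distance between their two laws, which is at least one minus the Hellinger affinity:
$$f(\Delta)\ge1-\big(1-q+q\sqrt{1-\Delta^2}\big)^n\ge1-e^{-nq\Delta^2/2}.$$
At $\Delta_0=\min\{1,(nq)^{-1/2}\}$, this is at least $nq\Delta_0^2/3$. Concavity and monotonicity now give (16).

A cell of level $j$ contributes at most $q\Delta(\alpha_j-\gamma_jf(\Delta))$ to the expectation of $(u-\hat u)\theta$. If $M\Delta\ge1$, this is nonpositive because $\gamma_j\ge3\alpha_j$. Otherwise, maximizing a quadratic in $\Delta$ bounds it by
$$\frac{3\alpha_j^2q}{4\gamma_jM}\le\frac{\alpha_j^2}{\gamma_j}\Big(\frac1n+\sqrt{\frac qn}\Big).$$
Summing over cells and levels, the expected regret is at most
$$\alpha_J+\sum_{j=0}^J\frac{\alpha_j^2}{\gamma_j}\cdot\frac{2^{jd}}n+\sum_{j=0}^J\frac{\alpha_j^2}{\gamma_j}\sqrt{\frac{2^{jd}}n}.$$

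Since $\gamma_j\ge2^{-(J-j)/2}/64$, the first sum is $O(2^{J(d-2)}/n)=O(2^{-J})$. Since $\gamma_j\ge2^{-j/4}/64$, the second is $O\big(n^{-1/2}\sum_{j\le J}2^{j(d/2-7/4)}\big)$. This is $O(n^{-1/2})$ for $d=3$ and $O(2^{-5J/4})$ for $d\ge4$. As $2^{-J}\le2n^{-1/(d-1)}$, the bound follows.

### D.2 Upper Bound in Theorem 6.1(c)

Fix any $\nu$, and suppose that some $\rho$ on $\mathcal S_\epsilon$ has energy less than $2/\delta$ at $t=n$. Let $T_j$ be the orthogonal projection onto the functions $(x,a)\mapsto ag(x)$ with $g$ constant on the cells of level $j$. Its rank is at most $2^{jd}$, so (9) gives
$$\mathbb E_\rho\|T_jA\|^2\le\frac{2\cdot2^{jd/2}}{n\sqrt\delta}.$$
By (15), every $A\in\mathcal S_\epsilon$ satisfies $\epsilon\le\alpha_J+\sum_{j\le J}\alpha_j\|T_jA\|$. Averaging over $\rho$ and using $d\ge5$,
$$\epsilon=O\big(2^{-J}+n^{-1/2}2^{J(d/4-1)}\big).$$
Choosing $2^J$ of order $n^{2/d}$ gives $\epsilon_n=O(n^{-2/d})$. Apply (8).

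### D.3 Lower Bounds

Let $\nu$ be uniform on a grid of $N=m^d$ points with spacing $1/m$. Draw independent uniform signs $\sigma_x$ and use the deterministic costs $c(x,a)=-(1+a\sigma_x)/2$, so that $\theta=\sigma$.

Any assignment of values in $[-\frac1{16m},\frac1{16m}]$ to the grid is $\frac18$-Lipschitz, and therefore extends to a policy in $\Pi$. In particular,
$$\sup_{\pi\in\Pi}G(\pi)\ge\frac1{32m}.\tag{17}$$
Given the log, the signs at unobserved grid points remain independent and uniform.

**Part (b).** Any learner has expected gain at most $n/(2N)$. For $m=\lceil(32n)^{1/(d-1)}\rceil$, this is at most $1/(64m)$. By (17), its expected regret is at least $1/(64m)$.

**Part (c).** Take $m=\lceil n^{2/d}\rceil$, so that $N\ge n^2$. The computation (10) bounds the energy by $e^{1/32}<2/\delta$. By (17), $\epsilon_n\ge1/(32m)$. Apply (8).

**Part (a).** Take $m=\lceil6n^{1/d}\rceil$, so that at least half of the grid is unobserved. Flipping all unobserved signs preserves both the log and the joint law of $\sigma$ and the log. Consider the policy with $u=\sigma/(16m)$ on the unobserved points and $u=0$ on the others. The flip changes its risk by at least $1/(32m)$. Every estimator therefore has uniform error at least $1/(64m)$ for one of the two sign vectors. This happens with probability at least $1/2$ on average over $\sigma$, and hence for some $\sigma$.

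Finally, consider a learner with values in $\Pi$. Use (15) with the largest $J$ such that $2^{Jd}\le n$. By the Cauchy–Schwarz inequality at each level, its expected gain is at most
$$\frac1{2N}\,\mathbb E\sup_{\pi_u\in\Pi}\sum_{x\text{ observed}}\sigma_xu(x)\le\frac1{2N}\Big(n\alpha_J+\sum_{j=0}^J\alpha_j\sqrt{n2^{jd}}\Big)\le\frac{n^{1-1/d}}{2m^d}\le\frac1{64m},$$
where the last two steps use $d\ge3$. By (17), its expected regret is at least $1/(64m)$. ∎
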